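# The Joint Gain of Double Adaptive Stochastic Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling and diagonal preconditioning each reduce the number of stochastic gradient steps, and the DASGrad method uses them together. We ask what the two separate speedups imply about the joint one, and determine the exact region of possibilities. The joint speedup has a ceiling independent of sample size and dimension if and only if the reciprocals of the separate speedups sum to more than one. We compute this ceiling. Two speedups of $1.5$ can combine to about $20$, while two speedups of $2$ can combine to a factor proportional to the sample size. These speedups are defined through regret bounds, and we show that they are also exact ratios of iteration counts for tuned constant step methods in centroid learning. Finally, a variant of DASGrad comes within a factor $9/8$ of the jointly optimal cost without knowing future gradients, and no online sampler has a better factor.

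## 1 Introduction and Motivation

Stochastic gradient descent (SGD) treats all coordinates alike and all examples alike. Adaptive moment methods give each coordinate its own step size. They began with AdaGrad [4, 10], whose regret is within a constant factor of the best diagonal bound in hindsight, and include Adam and AMSGrad [7, 13]. The AdaGrad guarantee now extends to a broad family of structured preconditioners [16].

Adaptive probabilities methods give each example its own sampling rate. The variance is smallest when examples are drawn in proportion to their gradient norms [12, 17], and these probabilities can be approximated safely [15] or learned from bandit feedback [2, 11].

Gutierrez, Li, Challu and Dubrawski [6] combined the two ideas in DASGrad, on the premise that they are complementary. We ask how complementary they can be. If sampling alone gives a speedup $S_P$ and preconditioning alone gives $S_M$, which joint speedups are possible? A natural guess is that the product $S_PS_M$ is the limit. We show that the limit is of order $(S_PS_M)^2/(1-(S_P-1)(S_M-1))^3$, and that it is infinite once the denominator stops being positive. We find its exact value and give an algorithm that collects the joint gain.

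The closest earlier analyses do not compare these three gains. The bound in [6] subtracts a variance term from the AMSGrad bound without optimizing the effect of sampling on the preconditioner. Liu et al. [9] feed weighted gradients to Adam, as we will to AdaGrad, but their sampler improves a Euclidean variance term and leaves a term of order $d\sqrt T$. Fan et al. [5] study how the optimizer changes data selection scores. Nearest in spirit is the extremal comparison of row and column sampling by Csiba and Richtárik [3], where the two methods are alternatives. To our knowledge, neither the region of joint gains nor the optimal online factor was known.

## 2 Adaptive Gradient Methods

**Notation.** We write $\Delta^n_+$ for the positive probability vectors on $[n]$, and $\mathbb E_n$, $\mathrm{Var}_n$ for the mean and variance over a uniform $i\in[n]$. Squares, roots and quotients of vectors are entrywise. For a positive vector $h$, let $\|x\|_h^2=\sum_jh_jx_j^2$. The golden ratio is $\varphi=(1+\sqrt5)/2$.

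**Stochastic Optimization Framework.** We minimize an average $f=\mathbb E_nf_i$ of convex losses over a box $\Theta\subset\mathbb R^d$ of side $D$. The expected regret is $R=\sum_{t\le T}\mathbb E[f(\theta_t)-\min_\Theta f]$. At step $t$, the gradients $g_{ti}=\nabla f_i(\theta_t)$ are the rows of an $n\times d$ matrix $G_t$.

**General Stochastic Gradient Method.** Given probabilities $p_t\in\Delta^n_+$ and a normalized preconditioner $q\in\Delta^d_+$, draw $i_t\sim p_t$ and set

$$z_t=\frac{g_{ti_t}}{np_{ti_t}},\qquad \theta_{t+1}=\Pi_\Theta(\theta_t-\eta z_t/q).\tag{1}$$

Telescoping $\|\theta_t-\theta^*\|_q^2$ gives the standard bound

$$R\le\frac{D^2}{2\eta}+\frac\eta2\,\mathbb EK(p,q),\qquad K(p,q)=\sum_{t,i,j}\frac{g_{tij}^2}{n^2p_{ti}q_j}.\tag{2}$$

The tuned bound is $D\sqrt K$, so the number of steps needed for a given accuracy is proportional to the cost $K$ per step. As in [4, 6], we first compare methods on a common sequence $G_1,\dots,G_T$, not identically zero. Uniform $p$ and $q$ give the SGD cost $K_0=d\sum_t\mathbb E_n\|g_{ti}\|_2^2$.

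**Adaptive Probabilities Methods.** Optimizing only $p$ gives

$$K_P=d\sum_t(\mathbb E_n\|g_{ti}\|_2)^2=K_0-d\sum_t\mathrm{Var}_n(\|g_{ti}\|_2).$$

This is the variance improvement emphasized in [6].

**Adaptive Moments Methods.** Optimizing only $q$ gives the AdaGrad cost

$$K_M=\Big(\sum_j\sqrt{\textstyle\sum_t\mathbb E_ng_{tij}^2}\Big)^2.$$

**Double Adaptive Methods.** Optimizing both gives

$$K_D=\inf_q\sum_t\big(\mathbb E_n\|g_{ti}\|_{1/q}\big)^2.\tag{3}$$

All three formulas follow from Cauchy–Schwarz. The relative costs are $A=K_P/K_0$, $B=K_M/K_0$ and $C=K_D/K_0$. The speedups are $S_P=1/A$, $S_M=1/B$ and $S_D=1/C$.

## 3 Convergence Analysis

We first describe the possible triples $(A,B,C)$, and then relate the costs to actual convergence. The proofs are in the Appendix.

### 3.1 Gains of Double Adaptive Methods

For $A,B\in[0,1]$, define angles $0\le\psi\le\chi\le\pi/2$ by $\cos^2\chi=\min(A,B)$ and $\cos^2\psi=\max(A,B)$. Let

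$$\Lambda(A,B)=\begin{cases}0&\text{if }A+B\le1,\\[2pt] \cos^2\chi\,\cos^2(\chi+\psi)&\text{if }A+B>1\text{ and }\tan(\chi+\psi)\le\varphi\tan\chi,\\[2pt] \displaystyle\varphi^5\max_{\sigma,\tau\ge0}\ \sigma\tau\Big(\frac A{1+\sigma}+\frac B{1+\tau}-1\Big)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *The closure of the set of triples $(A,B,C)$, over all $n,d,T$ and all gradient sequences, is*

$$\{(A,B,C)\in[0,1]^3:\ \Lambda(A,B)\le C\le\min(A,B)\}.$$

*Every point of this region is approached by single matrices.*

Thus the joint speedup can lie anywhere between $\max(S_P,S_M)$ and the ceiling $1/\Lambda$.

**Corollary 1.1.** *The ceiling is finite if and only if $(S_P-1)(S_M-1)<1$. In that case*

$$U\le\frac1\Lambda\le\frac{27}{\varphi^5}\,U<2.44\,U,\qquad U=\frac{(S_PS_M)^2}{\big(1-(S_P-1)(S_M-1)\big)^3}.$$

*If $S_M=1$, the ceiling is exactly $S_P^2$.*

So preconditioning can be useless by itself and still square the gain from sampling. The fractions of steps saved also obey a linear inequality.

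**Corollary 1.2.** *Every gradient sequence satisfies $1-C\le\varphi^2\,[(1-A)+(1-B)]$. The constant $\varphi^2\approx2.618$ is optimal.*

### 3.2 Convergence in Centroid Learning

A ratio of upper bounds need not be a ratio of running times. For the centroid problem used in [6] to study the effect of variance, the two agree.

Let $f_i(\theta)=\frac12\|\theta-x_i\|_2^2$, where $\mathbb E_nx_i=0$ and no coordinate vanishes in every $x_i$. Run (1) without projection from $\theta_1=(1,\dots,1)$. Consider four classes of methods, indexed by $\bullet\in\{0,P,M,D\}$. The probabilities are uniform in classes $0$ and $M$, and otherwise may depend arbitrarily on the history. The vector $q$ is uniform in classes $0$ and $P$, and otherwise is any fixed vector.

**Theorem 2.** *Let $K_\bullet$ be the costs of the single matrix with rows $x_i$. As $T\to\infty$, the infimum of $R$ over class $\bullet$ and over constant $\eta>0$ is $(\frac12+o(1))\sqrt{TK_\bullet}$.*

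Reaching average regret $\epsilon$ therefore takes $(1+o(1))K_\bullet/(4\epsilon^2)$ steps. Any matrix can be centered without changing its costs, by stacking it on its negative. Replacing zero entries by small numbers changes the costs arbitrarily little. Hence Theorem 1 also describes the true speedups on centroid problems.

### 3.3 Convergence of Arbitrary Methods

The costs $K_M$ and $K_D$ also limit algorithms outside the family (1). Fix a matrix $G$ and regard each $i$ as a data source. A query to source $i$ returns a fresh linear loss $\langle\xi,\theta\rangle$ from an unknown law with $|\xi_j|\le|g_{ij}|$. The objective is the average of the $n$ expected losses on $[-1,1]^d$.

**Theorem 3.** *For $T\ge n$ queries, the minimax expected optimization error lies between $\frac18\sqrt{K/T}$ and $2\sqrt{K/T}$. Here $K=K_M$ if the sources are drawn uniformly, and $K=K_D$ if the algorithm chooses them adaptively.*

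For $n=1$ this is the known optimality of diagonal methods on boxes [1, 8].

## 4 Implementation of the Joint Gain

The optimal pair in (3) depends on future gradients. Algorithm 1 uses only the current ones. It samples so that the total size of the preconditioner grows by the same amount whichever example is drawn.

> **Algorithm 1: DASGrad with equal increments**
>
> **Input:** $\theta_1\in\Theta$, $h_0=0$, $\alpha=D/\sqrt2$.
>
> **For** $t=1,\dots,T$, skipping steps with $G_t=0$:
>
> 1. For each nonzero row, let $h^{(i)}=\sqrt{h_{t-1}^2+g_{ti}^2/(np_{ti})^2}$.
> 2. Choose the distribution $p_t$ on these rows so that $\|h^{(i)}-h_{t-1}\|_1$ has a common value $\delta_t$.
> 3. Draw $i_t\sim p_t$, and set $z_t=g_{ti_t}/(np_{ti_t})$ and $h_t=h^{(i_t)}$.
> 4. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha z_t/h_t)$, with $0/0=0$.

Each increment decreases continuously and strictly from $\infty$ to $0$ as $p_{ti}$ ranges over $(0,\infty)$. Exactly one value of $\delta_t$ therefore makes the probabilities sum to one, and bisection finds it. The solution satisfies

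$$p_{ti}\propto\big\|g_{ti}\big/\sqrt{h_{t-1}+h^{(i)}}\big\|_2.$$

This is the rule of [6] for AdaGrad, with two changes: the accumulator receives the weighted gradient, and the norm averages the old and new preconditioners.

When the gradients depend on earlier draws, we define $K_D$ with an expectation inside the infimum in (3).

**Theorem 4.** *Algorithm 1 satisfies $(\mathbb E\|h_T\|_1)^2\le\frac98K_D$.*

*Conversely, consider any rule that chooses $p_t$, positive on the nonzero rows, from $G_1,\dots,G_t$ and the earlier draws. For every $\epsilon>0$, there is a fixed sequence of matrices on which $h_T=\sqrt{\sum_tz_t^2}$ satisfies $(\mathbb E\|h_T\|_1)^2\ge(\frac98-\epsilon)K_D$.*

**Corollary 4.1.** *Algorithm 1 has expected regret $R\le\frac32D\sqrt{K_D}$.*

With uniform sampling, the AdaGrad guarantee is $\sqrt2D\sqrt{K_M}$ [4, 10]. Replacing $K_M$ by $K_D$ thus raises the constant only from $\sqrt2$ to $3/2$.

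## 5 Algorithm Comparison

For equal separate speedups, Theorem 1 gives the following rounded values.

| $S_P=S_M$ | 1.1 | 1.25 | 1.5 | 1.9 | 2 |
|---|---|---|---|---|---|
| Product $S_PS_M$ | 1.21 | 1.56 | 2.25 | 3.61 | 4 |
| Ceiling for $S_D$ | 1.70 | 3.92 | 20.0 | $4.3\times10^3$ | $\infty$ |

**One Dense Example and One Dense Feature.** Let $n=d=N+1$. Let $G$ have ones in its first row and first column, except at their intersection, and zeros elsewhere. Then

$$A=B=\frac{(\sqrt N+1)^2}{2(N+1)}>\frac12.$$

Choosing $p=q=(\frac12,\frac1{2N},\dots,\frac1{2N})$ gives $C\le4/n$. Each adaptation alone gains less than $2$, while together they gain at least $n/4$. Sampling removes the cost of the dense row, and preconditioning removes the cost of the dense column. This order is the largest possible, because $p_{ti},q_j\le1$ implies $S_D\le\min(dS_P,nS_M)$.

**The Original Accumulator.** Algorithm 2 of [6] feeds unweighted gradients to AMSGrad. Suppose the gradient magnitudes are always those of the matrix above. Once both kinds of row have been drawn, every entry of its accumulator $\hat v$ stays in $[1-\beta_2,1]$. The resulting $q\propto\sqrt{\hat v}$ has $K(p,q)\ge\sqrt{1-\beta_2}\,K_P$ for every $p$. This preconditioner therefore reduces the cost by a factor of at most $2/\sqrt{1-\beta_2}$, however large $n$ is. Algorithm 1 obtains a factor of order $n$.

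## 6 Discussion

**Improvements and Variance.** For a single matrix, $S_P-1$ is the squared coefficient of variation of the row norms, and $S_M-1$ is that of the column norms. If the two coefficients multiply to less than one, they certify a limit on the joint gain. Otherwise, testing each adaptation separately gives no limit independent of $n$ and $d$.

**Full Matrix Preconditioners.** Theorem 1 is unchanged if $q$ is replaced by a positive definite matrix $Q$ of trace one. For the lower bound, rotate coordinates so that a given $Q$ is diagonal. This preserves $A$, and the diagonal value of $B$ is at least its full matrix value, so Lemma 2 below still holds. For attainment, replace each row by its $2^d$ sign changes. The function $g^\top Q^{-1}g/p$ is jointly log-convex in $(p,Q)$, since $1/(g^\top Q^{-1}g)$ is concave. Averaging over sign changes then shows that diagonal matrices are optimal.

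**Other Scenarios.** For a matrix of parameters, factored step sizes of the form $\eta/(p_iq_j)$, as in Adafactor [14], lead to the same cost functional. Theorem 1 therefore also relates the best row-wise, column-wise and factored bounds on a box.

**Limitations.** Our results count iterations. Like DASGrad with probabilities refreshed at every step, Algorithm 1 inspects all $n$ gradients. The lower bound in Theorem 4 concerns the quantity $\|h_T\|_1$ in AdaGrad's guarantee, and does not identify the best constant for the regret itself.

## 7 Conclusion

Adaptive probabilities and adaptive moments can be fully redundant, or can reinforce each other far beyond the product of their gains. We have determined all the possibilities, including the threshold at which the joint gain becomes unbounded. A small change to the DASGrad rule collects this gain online with the optimal factor $9/8$.

## References

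[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[2] Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

[3] D. Csiba, P. Richtárik. Coordinate descent faceoff: primal or dual? *ALT*, 2018.

[4] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[5] S. Fan, A. Abdollahpoorrostam, M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.

[6] K. Gutierrez, J. Li, C. Challu, A. Dubrawski. Double adaptive stochastic gradient optimization. arXiv:1811.02525, 2018.

[7] D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[8] D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

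[9] R. Liu, T. Wu, B. Mozafari. Adam with bandit sampling for deep learning. *NeurIPS*, 2020.

[10] H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

[11] H. Namkoong, A. Sinha, S. Yadlowsky, J. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.

[12] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.

[13] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[14] N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[15] S. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. *NeurIPS*, 2017.

[16] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

[17] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

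## Appendix

### A PROOF OF THEOREM 1

The inequality $C\le\min(A,B)$ holds by definition. Lemmas 1 to 3 prove the lower bound, and Lemmas 4 and 5 construct the matrices.

**Lemma 1.** *Let $1<r\le\varphi$, $\lambda=(1+r)^2/(r-1)$ and $\nu=r^3/(r-1)^2$. For all $x,y\ge0$,*

$$xy+\frac\nu{1+y}\ge\frac{\lambda x}{1+x}.$$

*Proof.* We have $\lambda\le\nu$, since this is equivalent to $r^2\le r+1$. If $x\ge\nu$, the left side is at least $\nu(y+\frac1{1+y})\ge\nu\ge\lambda$.

If $x<\nu$, put $w=\sqrt x$. By the AM–GM inequality, the left side is at least $2\sqrt\nu\,w-w^2$. So it suffices that $w^3-2\sqrt\nu\,w^2+(1+\lambda)w-2\sqrt\nu\le0$. This cubic equals

$$(w-\sqrt r)^2\,(w-2\sqrt\nu/r),$$

which is nonpositive because $w<\sqrt\nu$ and $r<2$. ∎

**Lemma 2.** *For $r,\lambda,\nu$ as above and all $\sigma,\tau>0$,*

$$C\ge\sigma\tau\Big[\frac{\lambda A}{1+\sigma}-\nu\Big(1-\frac B{1+\tau}\Big)\Big].\tag{4}$$

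*The same holds with $A$ and $B$ exchanged.*

*Proof.* Let $\mu_{tij}\propto g_{tij}^2$ be a probability distribution, with marginals $\mu_{ti}$ and $\mu_j$. Fix $p,q$ and put $P_{ti}=np_{ti}$ and $Q_j=dq_j$. Then

$$\frac{K(p,q)}{K_0}=\mathbb E_\mu\frac1{PQ},\qquad A=\frac1n\sum_t\Big(\sum_i\sqrt{\mu_{ti}}\Big)^2,\qquad B=\frac1d\Big(\sum_j\sqrt{\mu_j}\Big)^2.$$

We have $\sum_i(1+\sigma P_{ti})=n(1+\sigma)$ for every $t$, and $\sum_j(1+\tau Q_j)=d(1+\tau)$. Cauchy–Schwarz gives

$$\mathbb E_\mu\frac1{1+\sigma P}\ge\frac A{1+\sigma},\qquad\mathbb E_\mu\frac1{1+\tau Q}\ge\frac B{1+\tau}.$$

Apply Lemma 1 with $x=1/(\sigma P)$ and $y=1/(\tau Q)$, average over $\mu$, and take the infimum over $p,q$. Exchanging $x$ and $y$ gives the second statement. ∎

**Lemma 3.** *Every triple in the closure satisfies $C\ge\Lambda(A,B)$.*

*Proof.* Inequality (4) passes to limits. The first case of $\Lambda$ is trivial. At $r=\varphi$ we have $\lambda=\nu=\varphi^5$, which gives the third case.

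In the second case, assume by symmetry that $A\le B$, and first let $\psi>0$. Put $\omega=\chi+\psi<\pi/2$ and $v=\cos^2\omega$, and choose

$$r=\frac{\tan\omega}{\tan\chi}\in(1,\varphi],\qquad\sigma=\frac1r,\qquad\tau=v(r-1).$$

The addition formulas give

$$1+\tau=\frac{\sin\omega\cos\psi}{\sin\chi},\qquad1-\frac B{1+\tau}=\frac{\cos\chi\sin\psi}{\sin\omega}=\frac{A(r-1)}r.$$

Hence (4) reads $C\ge Av(1+r)-Avr=Av$, as required.

If $\psi=0<\chi$, note that (4) remains valid when $B$ is decreased, and let $\psi\downarrow0$ in this argument. If $A=B=1$, the choice $r=\varphi$, $\sigma=\tau=1/\varphi$ gives $C\ge1$. ∎

**Lemma 4.** *Let $u,v\in[0,1]$, and let $m,a_1,a_2,b_1,b_2\ge0$ have sum at most one. There are matrices along which*

$$\sqrt A\to\sqrt{u(m+b_1)}+\sqrt{(1-u)b_2},\qquad\sqrt B\to\sqrt{v(m+a_1)}+\sqrt{(1-v)a_2},\tag{5}$$

*and $C\to muv$.*

*Proof.* Index rows and columns by $0,\dots,N$. Choose $k,l\in[N-1]$ with $k/N\to u$ and $l/N\to v$. Distribute the squared entries as follows, evenly within each set:

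- mass $m$ on the block $[k]\times[l]$;
- in column $0$, mass $b_1$ on rows $1,\dots,k$ and mass $b_2$ on rows $k+1,\dots,N$;
- in row $0$, mass $a_1$ on columns $1,\dots,l$ and mass $a_2$ on columns $l+1,\dots,N$;
- the rest of the unit mass at $(0,0)$.

The formulas in the proof of Lemma 2 give (5), since row $0$ contributes $O(N^{-1/2})$ to $\sqrt A$, and likewise column $0$ to $\sqrt B$.

For any $p,q$, the block alone contributes at least $mkl/(N+1)^2$ to $K(p,q)/K_0$, by Cauchy–Schwarz. Conversely, take

$$p=(1-2\epsilon)\,\mathrm{Unif}[k]+\epsilon\,\mathrm{Unif}\{0\}+\epsilon\,\mathrm{Unif}\{0,\dots,N\},$$

and define $q$ in the same way with $l$. The block contributes at most $mkl/((N+1)(1-2\epsilon))^2$. Each entry of row or column $0$ has $P_iQ_j\ge\epsilon^2(N+1)$, so their total contribution vanishes. Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Lemma 5.** *For all $A,B\in[0,1]$, there are parameters as in Lemma 4 with $m\le\min(A,B)$ and $muv=\Lambda(A,B)$ for which the expressions in (5) equal $\sqrt A$ and $\sqrt B$.*

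*Proof.* Parameters not mentioned are zero. In the first case of $\Lambda$, take $b_2=A$ and $a_2=B$. In the second, with $A\le B$, take $m=A$, $u=1$, $v=\cos^2(\chi+\psi)$ and $a_2=1-A$.

In the third case, $0<A,B<1$ and $A+B>1$. The function being maximized is positive on a nonempty bounded set, so it has a maximizer with $\sigma,\tau>0$. The stationarity conditions are

$$\frac{A\sigma}{(1+\sigma)^2}=\frac{B\tau}{(1+\tau)^2}=\frac A{1+\sigma}+\frac B{1+\tau}-1.$$

With $Z=\sigma+\tau+\sigma\tau$, they give

$$A=\frac{\tau(1+\sigma)^2}Z,\qquad B=\frac{\sigma(1+\tau)^2}Z,\qquad\Lambda=\frac{\varphi^5\sigma^2\tau^2}Z.\tag{6}$$

We claim that $\sigma,\tau\le1/\varphi$. Write $A=\cos^2\xi$ and $B=\cos^2\zeta$ with acute angles. Put $k=1-\tau-\sigma\tau$ and $l=1-\sigma-\sigma\tau$. By (6), $1-A=\sigma k/Z$ and $1-B=\tau l/Z$. Thus $k,l>0$ and

$$\frac{\tan\zeta}{\tan\xi}+\varphi\tan\xi\tan\zeta=\frac{\sqrt{l/k}}{1+\tau}\Big[\frac{\tau(1+\sigma)}\sigma+\frac{\varphi k}{1+\sigma}\Big].$$

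Suppose that $\sigma>1/\varphi$. Then $\sigma>1-\sigma^2$, so $l\le(1-\sigma)k\le k/\varphi^2$. The bracket is at most $\varphi^2\tau+k\le\varphi^2\tau+1-\varphi\tau=1+\tau$. The left side is therefore at most $1/\varphi=\varphi-1$. This rearranges to $\tan(\xi+\zeta)\le\varphi\tan\xi$, which puts us in the second case, a contradiction. The argument for $\tau$ is symmetric.

We may now take

$$u=\varphi\sigma,\quad v=\varphi\tau,\quad m=\frac{\varphi^3\sigma\tau}Z,\quad b_2=\frac{\tau(1-u)}Z,\quad a_2=\frac{\sigma(1-v)}Z.$$

The masses sum to one because $\varphi^3=2\varphi+1$. Using $\varphi^2=\varphi+1$ and (6), the expressions in (5) equal $\sqrt A$ and $\sqrt B$, and $muv=\Lambda$. Finally, $m/A=\varphi^3\sigma/(1+\sigma)^2\le1$ for $\sigma\le1/\varphi$, and similarly $m\le B$. ∎

To finish the proof of Theorem 1, fix $A$ and $B$. Consider the parameters of Lemma 4 with $m\le\min(A,B)$ for which the expressions in (5) are at least $\sqrt A$ and $\sqrt B$. They form a convex set, because $\sqrt{xy}$ is concave. This set contains the point of Lemma 5. It also contains the point

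$$m=\min(A,B),\quad u=v=1,\quad b_1=A-m,\quad a_1=B-m,\quad a_2=b_2=0.$$

So $muv$ takes every value in $[\Lambda,\min(A,B)]$ on this set. Scaling $(b_1,b_2)$ toward zero lowers the first expression continuously to $\sqrt{um}\le\sqrt A$, so we can make it equal to $\sqrt A$. Do the same with $(a_1,a_2)$ and apply Lemma 4. ∎

### B PROOF OF COROLLARIES 1.1 AND 1.2

Let $\delta=A+B-1=AB\,(1-(S_P-1)(S_M-1))$. If $\delta\le0$, then $\Lambda=0$. Otherwise $U=AB/\delta^3$.

Use (4) with $r=\varphi$, $\sigma=\delta/(3A)$ and $\tau=\delta/(3B)$. Since $1/(1+x)\ge1-x$, this gives $\Lambda\ge\varphi^5\delta^3/(27AB)$. Lemma 4 with $m=\delta$, $u=\delta/A$, $v=\delta/B$, $b_2=1-B$, $a_2=1-A$ and $a_1=b_1=0$ gives $\Lambda\le\delta^3/(AB)$. If $B=1$, then $\psi=0$ and $\Lambda=A^2$. This proves Corollary 1.1.

For Corollary 1.2, take $r=\varphi$ and $\sigma=\tau=1/\varphi$ in (4). This gives $C\ge\varphi^2(A+B)-\varphi^3$, which is the claim because $2\varphi^2-\varphi^3=1$. For sharpness, the construction in Lemma 5 with $\sigma=\tau\le1/\varphi$ gives the curve

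$$A=B=\frac{(1+\sigma)^2}{2+\sigma},\qquad C=\frac{\varphi^5\sigma^3}{2+\sigma}.$$

It reaches $(1,1,1)$ at $\sigma=1/\varphi$, where $dC/dA=2\varphi^5\sigma^2/(1+\sigma)=2\varphi^2$. ∎

### C PROOF OF THEOREM 2

Put $h=q/\eta$. Here $R=\frac12\sum_{t\le T}\mathbb E\|\theta_t\|_2^2$, and $z_t$ has conditional mean $\theta_t$. Expanding the update gives, for every $s\le T+1$,

$$2\sum_{t<s}\mathbb E\|\theta_t\|_2^2=\|h\|_1-\mathbb E\|\theta_s\|_h^2+\sum_{t<s}\mathbb E\|z_t\|_{1/h}^2.\tag{7}$$

*Upper bound.* Fix a constant pair $(p,q)$ in the class, with cost $K$ on the data matrix, and take $\eta=(TK)^{-1/2}$. The conditional mean of $\|z_t\|_{1/h}^2$ is at most $\eta(\sqrt K+c\|\theta_t\|_2)^2$, with $c$ independent of $T$. Also $\sum_t\mathbb E\|\theta_t\|_2\le\sqrt{2RT}$. Thus (7) gives

$$4R\le2\sqrt{TK}+O(\sqrt R+R/\sqrt T),$$

so $R\le(\frac12+o(1))\sqrt{TK}$. Let $K\downarrow K_\bullet$.

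*Lower bound.* We may assume $R=O(\sqrt T)$. Since $\mathbb E\theta_{tj}=(1-1/h_j)^{t-1}$, we have $R\ge\min(T,h_j/2)/8$ whenever $h_j\ge1$. Hence $\max_jh_j=O(\sqrt T)$. Fix $\epsilon\in(0,1)$. Some $s\in((1-\epsilon)T,T]$ has $\mathbb E\|\theta_s\|_2^2=O(T^{-1/2})$, and therefore $\mathbb E\|\theta_s\|_h^2=O(1)$.

Let $N(\theta)$ be the mean over $i$ of $\|\theta-x_i\|_{1/h}$ in classes $P$ and $D$, and its root mean square in classes $0$ and $M$. The conditional mean of $\|z_t\|_{1/h}^2$ is at least $N(\theta_t)^2$, and $\|h\|_1N(0)^2\ge K_\bullet$.

Since no column vanishes, $N(0)^2\ge n^{-2}\sum_{ij}x_{ij}^2/h_j\ge c^{-2}\sum_j1/h_j$, for a constant $c$ depending only on the data. The triangle inequality gives $N(\theta)\ge N(0)(1-c\|\theta\|_2)$, and so $N(\theta)^2\ge N(0)^2(1-2c\|\theta\|_2)$. As $\sum_t\mathbb E\|\theta_t\|_2=o(T)$, identity (7) yields

$$4R\ge\|h\|_1+(1-\epsilon-o(1))\,TN(0)^2-O(1)\ge2\sqrt{(1-\epsilon-o(1))\,TK_\bullet}-O(1).$$

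Let $\epsilon\downarrow0$. ∎

### D PROOF OF THEOREM 3

The upper bounds follow from (2) with $D=2$, applied to the averaged iterate. For the lower bounds we use Assouad's method, as in [8]. Discard zero columns and put

$$h_j(p)=\Big(\sum_i\frac{g_{ij}^2}{n^2p_i}\Big)^{1/2},\qquad W(p)=\sum_jh_j(p),\qquad\ell_i=-2\,\partial_iW=\sum_j\frac{g_{ij}^2}{n^2p_i^2h_j}.$$

In the uniform case, take $p$ uniform. In the adaptive case, let $p$ minimize $W$ over distributions with all $p_i\ge1/(2n)$. In both cases $W\ge\sqrt K$ and $\sum_ip_i\ell_i=W$.

In the adaptive case, optimality forces $\ell_i$ to be maximal whenever $p_i>1/(2n)$. These indices carry at least half of the mass, so $\max_i\ell_i\le2W$.

Draw $s\in\{\pm1\}^d$ uniformly. Source $i$ returns independent coordinates $\xi_j=\pm|g_{ij}|$ with means $s_j|g_{ij}|\epsilon_{ij}$, where

$$\epsilon_{ij}=\frac{|g_{ij}|}{4np_ih_j\sqrt T}\le\frac1{4\sqrt{p_iT}}<\frac12.$$

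The error of an output $\hat\theta$ is then $\frac1{4\sqrt T}\sum_jh_j(1+s_j\hat\theta_j)$.

Flipping $s_j$ changes the law of one reply from source $i$ by relative entropy at most $3\epsilon_{ij}^2$. Let $\bar p_i$ be the expected fraction of queries to source $i$, averaged over $s$. Let $\kappa_j$ be the relative entropy between the whole transcripts before and after the flip, also averaged over $s$. The chain rule gives $\kappa_j\le3T\sum_i\bar p_i\epsilon_{ij}^2$. Therefore

$$\sum_jh_j\kappa_j\le\frac3{16}\sum_i\bar p_i\ell_i\le\frac38W,$$

where we use $\bar p=p$ in the uniform case.

Pinsker's inequality gives $\mathbb E[s_j\hat\theta_j]\ge-\sqrt{\kappa_j/2}$. By Cauchy–Schwarz, the expected error is at least

$$\frac W{4\sqrt T}\Big(1-\frac{\sqrt3}4\Big)\ge\frac18\sqrt{\frac KT}.\qquad∎$$

### E PROOF OF THEOREM 4

*Upper bound.* Fix $q\in\Delta^d_+$ and let $\Psi_t=\sum_jh_{tj}^{3/2}q_j^{-1/2}$. For $0\le x\le y$, Cauchy–Schwarz gives

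$$y^{3/2}-x^{3/2}=\tfrac32\int_x^y\sqrt w\,dw\le\sqrt{\tfrac98(y-x)(y^2-x^2)}.$$

Apply this in each coordinate and use Cauchy–Schwarz again:

$$\Psi_t-\Psi_{t-1}\le\sqrt{\tfrac98\,\delta_t}\ \|z_t\|_{1/q}.$$

The increment $\delta_t$ is determined before the draw, and the conditional mean of $\|z_t\|_{1/q}$ is $N_t=\mathbb E_n\|g_{ti}\|_{1/q}$. Since $\sum_t\delta_t=\|h_T\|_1$,

$$\mathbb E\Psi_T\le\sqrt{\tfrac98}\ \mathbb E\sum_t\sqrt{\delta_t}\,N_t\le\Big(\tfrac98\ \mathbb E\|h_T\|_1\ \mathbb E\sum_tN_t^2\Big)^{1/2}.$$

Jensen's inequality gives $\mathbb E\Psi_T=\mathbb E\sum_jq_j(h_{Tj}/q_j)^{3/2}\ge(\mathbb E\|h_T\|_1)^{3/2}$. Combine the two bounds and take the infimum over $q$.

*Lower bound.* Let $d=n$ and rank the examples uniformly at random. Run phases $k=n,n-1,\dots,1$ of $L$ steps each. In phase $k$, example $i$ has gradient $na_ke_i$ if its rank is at most $k$, and zero otherwise. Here $a_k>0$ is defined by

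$$Lka_k^2=k^{-2}-(k+1)^{-2}\le2k^{-3}.$$

Let $H_n=\sum_{j\le n}1/j$, and give the coordinate of rank $j$ the weight $1/(jH_n)$ in (3). For every ranking,

$$K_D\le H_n\sum_kLa_k^2\Big(\sum_{j\le k}\sqrt j\Big)^2\le\frac89H_n\sum_k\frac{(k+1)^3}{k^4}=\frac89H_n^2+O(H_n).\tag{8}$$

Now fix a rank $j$ and a step $t$ in a phase $k\ge j$, and write $a=a_k$. Let $\pi$ be the probability assigned to the example of rank $j$, and let $y_t$ be its coordinate of $h_t$. Given the history, this example is uniform among the $k$ active ones, so $\mathbb E\pi\le1/k$.

Given both the history and the ranking, the expected increment of $y$ is

$$\sqrt{\pi^2y_{t-1}^2+a^2}-\pi y_{t-1}\ \ge\ \frac{a^2}{2\pi y_{t-1}+a}\ \ge\ \frac{a^2}{(\sqrt{2\pi y_{t-1}}+\sqrt a)^2}.$$

The last expression is convex and decreasing in $\sqrt{\pi y_{t-1}}$. With $\bar y_t=\mathbb Ey_t$, Cauchy–Schwarz gives $\mathbb E\sqrt{\pi y_{t-1}}\le\sqrt{\bar y_{t-1}/k}$. Put $\rho=\max_k\sqrt{ka_k}$. Jensen's inequality then yields

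$$(\bar y_t-\bar y_{t-1})\big(\sqrt{2\bar y_{t-1}}+\rho\big)^2\ge ka_k^2.$$

Summing over all steps of the phases $k\ge j$,

$$\int_0^{\bar y_T}(\sqrt{2w}+\rho)^2\,dw\ge j^{-2}-(n+1)^{-2}.$$

As $L\to\infty$ we have $\rho\to0$, and so $\bar y_T\ge1/j-1/(n+1)-o(1)$, uniformly over sampling rules. Sum over $j$. For large $L$, some ranking has $\mathbb E\|h_T\|_1\ge H_n-2$. Comparing with (8) and taking $n$ large proves the claim. ∎

### F PROOF OF COROLLARY 4.1

This step is the usual AdaGrad argument [4, 10]. In each coordinate,

$$z_t(\theta_t-\theta^*)\le\frac{h_t}{2\alpha}\big[(\theta_t-\theta^*)^2-(\theta_{t+1}-\theta^*)^2\big]+\frac{\alpha z_t^2}{2h_t}.$$

The sequence $h_t$ is nondecreasing, and $z_t^2/h_t\le2(h_t-h_{t-1})$. Sum over steps and coordinates, and use convexity and the unbiasedness of $z_t$. With Theorem 4, this gives

$$R\le\Big(\frac{D^2}{2\alpha}+\alpha\Big)\mathbb E\|h_T\|_1\le\sqrt2D\sqrt{\tfrac98K_D}=\tfrac32D\sqrt{K_D}.\qquad∎$$
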